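\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf Less Communication, Lower Error:\\
The Steady State of Gain-Based Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn over a shared network can save communication by sending a stochastic gradient only when it promises a large decrease of the loss. The existing guarantee for this rule assumes that the true decrease is known, and it deteriorates linearly with the threshold $\lambda$. This paper analyzes the implementable rule, which estimates the decrease from the current batch, for Gaussian linear regression. The scheme is stable for every constant stepsize, and its steady-state excess loss is asymptotic to an explicit constant times $1/\lambda$. When $m$ tasks compete greedily for one channel, the long-run excess loss per task tends to zero as $m$ grows.
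\end{abstract}

\section{Introduction}

When a model is trained from data held by remote agents, communication is often the scarce resource, and a common remedy is to skip updates that look unimportant. Examples include lazily aggregated gradients~\cite{lag}, censored stochastic gradients~\cite{csgd}, and censoring of small residuals in regression~\cite{censor}. Skipping is usually viewed as a compromise in which accuracy is exchanged for fewer transmissions.

Gatsis~\cite{g1} proposed to rank updates by their \emph{performance gain}, the decrease of the loss that they produce. A single task transmits when its gain exceeds a threshold $\lambda$. Among several tasks, the largest gain wins the channel. For a single task with exactly known gains, the long-run excess loss is bounded in~\cite{g1} by the noise floor of stochastic gradient descent plus a penalty proportional to $\lambda$. Exact gains require the data distribution, so in practice the gain is estimated from the batch that produced the gradient. This practical scheme has no guarantee in~\cite{g1} or in its extensions~\cite{g2,g3}, and the analysis of multiple tasks is left open in~\cite{g1}.

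This paper asks: \emph{where does the practical scheme settle, and does a higher threshold really cost accuracy?} For the Gaussian model used in the experiments of~\cite{g1}, a high threshold turns out to remove the noise floor. In every dimension, for every batch size and every fixed stepsize, the scheme converges to a unique steady state (Theorem~\ref{thm:conv}). As $\lambda\to\infty$, the excess loss in this state is asymptotic to an explicit constant times $1/\lambda$, and the rescaled error has an explicit non-Gaussian limit law (Theorem~\ref{thm:main}). Meanwhile the communication rate decays exponentially (Theorem~\ref{thm:comm}). Competition has a similar effect. With $m$ tasks on one channel and no threshold, the excess loss per task is $O((\log\log m)^4/\log m)$ (Theorem~\ref{thm:multi}).

These conclusions may be unexpected, because every transmitted step has length at least $\sqrt{\epsilon\lambda}$, where $\epsilon$ is the stepsize. The error shrinks while the steps grow. The explanation is that the scheme stays silent longest near the optimum, and that from anywhere else two suitable updates lead there more easily than one update leads away. The second fact is essential. With single samples of constant norm, the threshold has no effect on the stationary law (Example~\ref{ex:norm}).

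Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:analysis} gives the results, their proofs, and a comparison with other approaches. We close with limitations and open questions.

\section{Problem Setup}\label{sec:setup}

\subsection{Model for each learning task}

Data satisfy $y=x^Tw^*+\sigma\eta$, where $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ and $\eta\sim\mathcal N(0,1)$ are independent, $\Sigma\succ0$, and $\sigma>0$. The loss is
\[
J(w)=\tfrac12\E(y-x^Tw)^2=J(w^*)+\tfrac12(w-w^*)^T\Sigma(w-w^*).
\]
At iteration $k$, a fresh batch of $N$ independent samples defines the empirical loss $\hat J(w)=\frac1{2N}\sum_i(y_i-x_i^Tw)^2$ and the gradient $g_k=\nabla\hat J(w_k)$. The stepsize $\epsilon>0$ is fixed and arbitrary. The estimated gain of~\cite{g1}, with its sign chosen so that larger is better, is
\begin{equation}
\hat G_k=\epsilon g_k^T\Big[I-\frac{\epsilon}{2N}\sum_{i=1}^Nx_ix_i^T\Big]g_k=\hat J(w_k)-\hat J(w_k-\epsilon g_k).
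\end{equation}

\subsection{Scheduling problem for single task}

Given $\lambda>0$, the practical scheme is
\begin{equation}\label{eq:single}
w_{k+1}=w_k-\alpha_k\epsilon g_k,\qquad \alpha_k=\one\{\hat G_k\ge\lambda\}.
\end{equation}
We work with the normalized error $z=\sqrt{N/\epsilon}\,(w-w^*)/\sigma$. Let $X$ be the $N\times n$ matrix with rows $\sqrt{\epsilon/N}\,x_i^T$, which have covariance $S=\epsilon\Sigma/N$. From now on $\eta\sim\mathcal N(0,I_N)$ collects the noises of the batch. The normalized residual, step and gain are
\begin{equation}
r=\eta-Xz,\qquad u=X^Tr,\qquad G=2|u|^2-|Xu|^2=2N\hat G/\sigma^2 .
\end{equation}
Then \eqref{eq:single} moves $z$ to $z+u$ exactly when $G\ge L^2$, where
\[
L=\sqrt{2N\lambda}/\sigma .
\]
We write $q_L(z)=\Pb(G\ge L^2)$ for the transmission probability at $z$.

\subsection{Scheduling problem for multiple tasks}

There are $m$ tasks with independent data, common parameters $n,N,\epsilon,\Sigma,\sigma$, and arbitrary optimal weights $w^{*j}$. At each iteration only the task
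\begin{equation}\label{eq:greedy}
j^*=\arg\max_{j}\hat G^j_k
\end{equation}
takes its gradient step, even if its gain is negative. This is the greedy rule of~\cite{g1}. Ties have probability zero.

Throughout, $C$ and $c$ are positive constants that depend only on $n,N,\epsilon,\Sigma,\sigma$ and may change from line to line. ``Large'' means larger than such a constant. The closed ball of radius $a$ about the origin is $B_a$.

\section{Analysis of the practical scheduling scheme}\label{sec:analysis}

\subsection{Scheduling a single task}

We first show that the gain test stabilizes the iteration. Put $\xi=|\eta|^2+|X^T\eta|$, which satisfies $\E e^{c\xi}\le C$.

\begin{lem}[Drift]\label{lem:drift}
There are constants $p_0,d_0>0$ and $\delta\in(0,1)$ such that the following hold for every $z$, with $d=|z|$.
\begin{enumerate}
\item[(a)] If $G\ge0$, then $|z+u|^2\le d^2-G/2+2\xi(1+d)$.
\item[(b)] $\Pb(G>0)\ge p_0$ and $\Pb(G<0)\ge p_0$. If $d\ge d_0$, then $\Pb(G\ge d^2,\ |z+u|\le d/2)\ge p_0$.
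\item[(c)] With $V_p(d)=(1+\delta d/p)^p$, uniformly in $p\ge2$ and $\gamma\ge0$,
\[
\E\big[(V_p(|z+u|)-V_p(d))\one\{G\ge\gamma\}\big]\le C-cV_p(d)\,\Pb(G\ge\gamma).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $|u|^2=r^TXu$, expanding the squares gives
\[
|z+u|^2-d^2=2r^T\eta-\tfrac12G-\tfrac12|2r-Xu|^2 .
\]
Moreover $r^T\eta=|\eta|^2-\eta^TXz\le\xi(1+d)$.

(b) The vector $u$ lies in the row space of $X$ and is almost surely nonzero. Hence $G>0$ if $\|X\|\le1$, and $G<0$ if all nonzero singular values of $X$ exceed $2$. Next, if $\eta=0$ and the only nonzero row of $X$ is $\sqrt{4/3}\,z^T/d$, then $G=\frac{32}{27}d^2$ and $z+u=-z/3$. By continuity, the last event in (b) occurs whenever $X$ is within a fixed distance of this matrix, $|\eta|\le1$, and $d$ is large.

(c) The function $\log V_p$ is $\delta$-Lipschitz, and $V_p(0.9d)\le e^{-1/20}V_p(d)$ for $d\ge1/\delta$. By (a), $G\ge0$ implies $|z+u|\le d+\xi+1$, so $V_p(|z+u|)\le e^{\delta(\xi+1)}V_p(d)$. This proves the claim for bounded $d$, so let $d$ be large.

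If $\gamma\le d^2$, then by (b) the expectation is at most
$V_p(d)\,[\E e^{\delta(\xi+1)}-1-p_0(1-e^{-1/20})]$,
which is at most $-cV_p(d)$ for small $\delta$. Now let $G\ge\gamma>d^2$. If $\xi\le d/20$, then (a) gives $|z+u|\le0.9d$. Otherwise $V_p(|z+u|)\le e^{\delta(21\xi+1)}$. In both cases the increment is at most $e^{\delta(21\xi+1)}-cV_p(d)$, and the claim follows for small $\delta$.
\end{proof}

Next we compute the law of a transmitted update. Let $\chi$ be the distribution function of $\chi^2_{N-1}$, which for $N=1$ is the indicator of $[0,\infty)$. Put
\[
S_z=(S^{-1}+zz^T)^{-1},\qquad \varpi(z)=(1+z^TSz)^{-(N-1)/2}.
\]
The pair $(X,r)$ has density proportional to $\exp(-\frac12\Tr(XS^{-1}X^T)-\frac12|r+Xz|^2)$. This density, $u$ and $G$ are invariant under orthogonal maps of $\mathbb R^N$. We may therefore take $r=(\rho,0,\dots,0)^T$, with weight $\rho^{N-1}$. If $v^T$ is the first row of $X$ and $Y$ holds the other rows, then
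\begin{equation}\label{eq:gain}
u=\rho v,\qquad G=\rho^2\big[1-(1-|v|^2)^2-|Yv|^2\big].
\end{equation}
Given $(\rho,v)$, the rows of $Y$ are independent $\mathcal N(0,S_z)$. Thus the density of $(\rho,v)$ restricted to the event $G\ge L^2$ is
\begin{equation}\label{eq:rv}
c_0\varpi(z)\rho^{N-1}e^{-v^TS^{-1}v/2-(\rho+v^Tz)^2/2}\,
\chi\Big(\frac{1-L^2/\rho^2-(1-|v|^2)^2}{v^TS_zv}\Big).
\end{equation}
Change variables to $u=\rho v$ and $t=|v|^2$. The density of transmitting and landing at $\zeta=z+u$ is
\begin{equation}\label{eq:kernel}
\kappa_L(z,\zeta)=\frac{c_0}2\varpi(z)|u|^{N-n}\int_0^{\max(\tau,0)}t^{\frac{n-N}2-1}
e^{-t\theta^TS^{-1}\theta/2-b(t)^2/2}\,\chi\Big(\frac{(\tau-t)|u|^2}{u^TS_zu}\Big)dt,
\end{equation}
where
\[
\theta=\frac u{|u|},\qquad \tau=2-\frac{L^2}{|u|^2},\qquad
b(t)=\frac{|u|}{\sqrt t}+\sqrt t\,\theta^Tz=\frac{(1-t)|u|}{\sqrt t}+\sqrt t\,\theta^T\zeta .
\]
For large $L$, with $R=L+|u|+|z|$, this gives
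\begin{equation}\label{eq:lower}
\kappa_L(z,\zeta)\ge R^{-C}e^{-b(t_0)^2/2}\qquad\text{whenever }3/4\le t_0\le\tau .
\end{equation}
Indeed, for $t_0-2R^{-2}\le t\le t_0-R^{-2}$ we have $b(t)^2=b(t_0)^2+O(1)$, and all other factors are at least $R^{-C}$.

The following lemma provides the two updates that lead to the optimum. Define the increasing function
\[
\psi(d)=\frac{L^2d}{L+4d},\qquad\text{which satisfies}\qquad \psi(d)\ge L\min(d,1)-4 .
\]

\begin{lem}[Return in two updates]\label{lem:return}
For large $L$, $0\le D\le L/10$, any $z$, and $|\zeta|\le1/L$,
\[
\int\kappa_L(z,z')\,\kappa_{L+D}(z',\zeta)\,dz'\ge(L+|z|)^{-C}e^{-L^2/2+\psi(|z|)-CD^2}.
\]
\end{lem}

\begin{proof}
Write $z=d\omega$ with $|\omega|=1$, and restrict $z'$ to the ball of radius $1/L$ about $-(L+2/L)\omega$.

The first update has $L+d\le|u|\le L+d+3/L$ and $\theta^Tz=-d+O(1/L)$. Hence $\tau\ge\tau_0:=2-L^2/(L+d)^2$. Take $t_0=\min(\tau_0,1+L/d)\ge1$. Then
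\[
b(t_0)=\frac{L-(t_0-1)d}{\sqrt{t_0}}+O(1/L),
\]
and the main term lies in $[0,L/\sqrt{\tau_0}]$. With $s=d/L$,
\[
\frac{L^2}2-\frac{L^2}{2\tau_0}=\frac{L^2}2\,\frac{2s+s^2}{1+4s+2s^2}\ge\frac{L^2s}{1+4s}=\psi(d).
\]
Therefore $b(t_0)^2/2\le L^2/2-\psi(d)+C$.

The second update has $L\le|u|\le L+4/L$. At threshold $L+D$ we may take $t_0=2-(1+D/L)^2$, for which $b(t_0)=O(1+D)$. Apply \eqref{eq:lower} to both updates.
\end{proof}

\begin{thm}[Convergence]\label{thm:conv}
For every $\epsilon>0$ and $\lambda>0$, the scheme \eqref{eq:single} has a unique stationary law, and all its moments are finite. Let $\mathcal E(\lambda)$ be the stationary mean of $J(w)-J(w^*)$. Then for all $w_0$ and $k$,
\[
\big|\E J(w_k)-J(w^*)-\mathcal E(\lambda)\big|\le(1+|w_0-w^*|^2)\,T_\lambda e^{-k/T_\lambda},
\qquad T_\lambda=C(1+\lambda)^Ce^{N\lambda/\sigma^2}.
\]
\end{thm}

\begin{proof}
We use Harris' theorem in the following form, a special case of \cite[Theorems 1.2 and 1.3]{hm}. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le\gamma V+K$ with $V\ge0$, $0<\gamma<1$ and $K>0$. Suppose also that $\mathcal P(z,\cdot)\ge\alpha\nu$ on $\{V\le4K/(1-\gamma)\}$, for a probability measure $\nu$ and $0<\alpha<1$. Then $\mathcal P$ has a unique invariant law, and it contracts the distance $\int(1+\frac{\alpha}{2K}V)\,d|\mu_1-\mu_2|$ by the factor $1-\alpha(1-\gamma)/8$.

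Let $P$ be the kernel of $z_k$, and let $\bar L$ be the maximum of $L$ and a large constant. Lemma~\ref{lem:drift}(b) gives $q_L(z)\ge p_0$ for $|z|\ge\bar L$, so by part (c)
\begin{equation}\label{eq:geom}
PV_p\le(1-c)V_p+CV_p(\bar L).
\end{equation}
Take $\mathcal P=P^2$ and $V=V_2$. The relevant level set lies in $B_{C\bar L}$. Since $\kappa_L\ge\kappa_{\bar L}$, Lemma~\ref{lem:return} gives the minorization with $\nu$ uniform on $B_{1/\bar L}$ and $\alpha=\bar L^{-C}e^{-\bar L^2/2}$. The unique invariant law $\pi$ of $P^2$ is also invariant for $P$. The contraction, started from $z_0$ or $z_1$ according to the parity of $k$, gives the stated bound. Finally, iterating \eqref{eq:geom} yields
\begin{equation}\label{eq:moments}
\int|z|^p\,d\pi\le C_p\bar L^p\qquad(p\ge2),
\end{equation}
with $C_p$ independent of $L$.
\end{proof}

In particular, the restriction $\epsilon<2/\lambda_{\max}(\Sigma)$ of~\cite{g1} is not needed for the practical scheme.

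\subsection{Learning performance at large thresholds}

The steady state is described by the function
\begin{equation}\label{eq:M}
M(Z)=\int_{|\theta|=1}e^{\theta^TZ}\,
\exp\Big(-\frac N{2\epsilon}\theta^T\Sigma^{-1}\theta\Big)(\theta^T\Sigma\theta)^{-(N-1)/2}\,d\theta,
\qquad Z\in\mathbb R^n.
\end{equation}
For $n=1$ the integral is a sum over $\theta=\pm1$. The function $M$ is even, and $ce^{|Z|/2}\le M(Z)\le Ce^{|Z|}$. We need one lemma about leaving the neighborhood of the optimum and one about arriving there.

\begin{lem}[Departures]\label{lem:depart}
For large $L$ and $|z|\le1$, we have $cM(Lz)\le L^2e^{L^2/2}q_L(z)\le CM(Lz)$. There is also a constant $c_*>0$ such that $L^2e^{L^2/2}q_L(Z/L)\to c_*M(Z)$ for every $Z$.
\end{lem}

\begin{proof}
We integrate \eqref{eq:rv}. Its support has $\rho\ge L$ and $|v|^2\le2$, so the region $\rho>9L/8$ contributes at most $e^{-0.6L^2}$. In the remaining region put $\rho=L+s/L$ and $v=\sqrt{1+s'/L}\,\theta$. The support has $s'^2\le2s\le L^2/4$, and
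\begin{align*}
d\rho\,dv&=\tfrac12L^{-2}(1+s'/L)^{n/2-1}\,ds\,ds'\,d\theta,\\
\tfrac12(\rho+v^Tz)^2&=\tfrac12L^2+s+\frac{s^2}{2L^2}+L\theta^Tz+O\big((1+\sqrt s)|z|\big).
\end{align*}
The factor $\rho^{N-1}\chi(\cdot)$ is at most $Cs^{(N-1)/2}$, and it is at least $c$ when $1\le s\le2$ and $|s'|\le1$. This proves the two bounds. For $z=Z/L$ and $s'^2<2s$, the same factor tends to a constant times $[(2s-s'^2)/\theta^TS\theta]^{(N-1)/2}$. Dominated convergence gives the limit.
\end{proof}

\begin{lem}[Arrivals]\label{lem:arrive}
For large $L$ and any $z$, there is a finite positive measure $\nu_z$, possibly zero, such that $H_z(\zeta)=\int e^{\beta^T\zeta}\nu_z(d\beta)$ satisfies
\[
e^{-C|\zeta|}H_z(\zeta)\le\kappa_L(z,\zeta)\le e^{C|\zeta|}H_z(\zeta)+e^{-L^2}\qquad(|\zeta|\le1).
\]
\end{lem}

\begin{proof}
The integral \eqref{eq:kernel} vanishes unless $|u|\ge L/\sqrt2$. For $t\le1/10$ we then have $b(t)\ge0.8|u|/\sqrt t$. These values of $t$ therefore contribute at most
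$C\int_{\sqrt5L}^\infty\rho^{N-n-1}e^{-0.32\rho^2}d\rho\le e^{-L^2}$.
If $\tau\le1/10$ for all $\zeta\in B_1$, take $\nu_z=0$.

Otherwise $d=|z|\ge L/2$. As a function of $\zeta\in B_1$, $\tau$ then has gradient $O(1/d)$ and Hessian $O(1/d^2)$, so $\tau\ge1/20$ on $B_1$. Substitute $t=s\tau$ and discard $s\le1/20$, where $t\le1/10$. For fixed $s\in(1/20,1)$ we have $t\in[1/400,2]$, and
\[
b=O(d),\qquad\nabla_\zeta b=O(1),\qquad\nabla^2_\zeta b=O(1/d).
\]
Thus $b^2$ has bounded Hessian, and $-b^2/2$ equals its value at $\zeta=0$ plus $\beta(s)^T\zeta+O(|\zeta|^2)$.

The logarithms of all the other factors are $C$-Lipschitz in $\zeta$. Only the factor $\chi$ needs comment. We have $0\le a\chi'(a)/\chi(a)\le(N-1)/2$ for $a>0$, and $(u^TS_zu)^{1/2}$ is $C$-Lipschitz. Since $S_zz=Sz/(1+z^TSz)$, we also have $u^TS_zu\ge z^TS_zz-2|S_zz|\ge1/2$.

The integrand is therefore its value at $\zeta=0$ times $e^{\beta(s)^T\zeta+O(|\zeta|)}$. Let $\nu_z$ be the image under $s\mapsto\beta(s)$ of the measure whose density is this value.
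\end{proof}

We can now state the main result.

\begin{thm}[Vanishing error]\label{thm:main}
Fix $n,N,\epsilon,\Sigma,\sigma$. Let $w$ follow the stationary law of \eqref{eq:single}, and let $Z$ have density proportional to $1/M$. As $\lambda\to\infty$,
\[
\frac N{\sigma^2}\sqrt{\frac{2\lambda}\epsilon}\,(w-w^*)\longrightarrow Z\quad\text{in total variation},
\qquad\text{and}\qquad
\mathcal E(\lambda)\sim\frac{\epsilon\sigma^4\,\E[Z^T\Sigma Z]}{4N^2\lambda}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: concentration.} Under $\pi$, the probability of entering $B_{1/L}$ over two iterations equals the probability of leaving it. By Lemma~\ref{lem:depart} the latter is at most $Ce^{-L^2/2}$. Lemma~\ref{lem:return} with $D=0$ therefore gives
\begin{equation}\label{eq:balance}
\int(L+|z|)^{-C}e^{\psi(|z|)}\,d\pi\le L^C .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:moments},
\begin{equation}\label{eq:tail}
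\int_{|z|>d}(1+|z|^2)\,d\pi\le L^Ce^{-\psi(d)/2}\qquad(d>0).
\end{equation}

\emph{Step 2: arrivals are locally uniform.} Let $f(\zeta)=\int\kappa_L(z,\zeta)\,\pi(dz)$. Stationarity says that
\begin{equation}\label{eq:stationary}
q_L(\zeta)\,\pi(d\zeta)=f(\zeta)\,d\zeta .
\end{equation}
By uniqueness $\pi$ is symmetric, so $f$ is even. Integrating Lemma~\ref{lem:arrive} against $\pi$ and symmetrizing gives an even mixture of exponentials $H$ with
\[
e^{-C|\zeta|}H\le f\le e^{C|\zeta|}H+e^{-L^2}\quad\text{on }B_1 .
\]
Such a function is log-convex and is minimal at $0$.

By Lemma~\ref{lem:depart} and \eqref{eq:balance},
\[
\int_{B_1}H\le C\int_{B_1}q_L\,d\pi\le Ce^{-L^2/2}\int_{B_1}e^{L|z|}\,d\pi\le L^Ce^{-L^2/2}.
\]
Jensen's inequality then gives $H\le L^Ce^{-L^2/2}$ on $B_{1/2}$. In the other direction, $\pi(B_{1/4})\ge1/2$ by \eqref{eq:tail}. By \eqref{eq:stationary} and Lemma~\ref{lem:depart}, some $\zeta_0\in B_{1/4}$ has $H(\zeta_0)\ge cL^{-2}e^{-L^2/2}$. Since $H(\zeta_0)^2\le H(0)H(2\zeta_0)$, we get $H(0)\ge L^{-C}e^{-L^2/2}$. Log-convexity along rays now gives $1\le H(\zeta)/H(0)\le L^{C|\zeta|}$ on $B_{1/2}$. Hence, uniformly on $B_{1/2}$,
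\[
f(\zeta)/H(0)=(1+o(1))\,L^{O(|\zeta|)}.
\]

\emph{Step 3: the limit.} By \eqref{eq:stationary}, the density of $Lz$ at a point $Z\in B_{L/2}$ is proportional to
\[
\frac{f(Z/L)/H(0)}{L^2e^{L^2/2}q_L(Z/L)}.
\]
This ratio tends to $1/(c_*M(Z))$ and is bounded by $Ce^{-|Z|/4}$. By \eqref{eq:tail}, the region $|z|>1/2$ makes a vanishing contribution to both the mass and the second moment of $Lz$. So $Lz\to Z$ in total variation, with convergence of second moments. To finish, use $J(w)-J(w^*)=\frac{\epsilon\sigma^2}{2N}z^T\Sigma z$ and $L^2=2N\lambda/\sigma^2$.
\end{proof}

For comparison, suppose that every gradient is transmitted. In a steady state with finite variance, expanding $\E|w_{k+1}-w^*|^2$ gives
\begin{equation}\label{eq:floor}
\E J(w)-J(w^*)=\frac\epsilon4\,\E|g|^2\ge\frac{\epsilon\sigma^2\Tr\Sigma}{4N}.
\end{equation}
Theorem~\ref{thm:main} shows that withholding updates beats this floor by an arbitrarily large factor.

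There is also a finite-time consequence. Fix $\vartheta\in(0,1)$ and run $k$ iterations with threshold $\lambda=\vartheta\sigma^2(\log k)/N$. Then $T_\lambda=k^{\vartheta+o(1)}$, so for any fixed $w_0$ Theorems~\ref{thm:conv} and~\ref{thm:main} give
\begin{equation}\label{eq:horizon}
\E J(w_k)-J(w^*)\sim\frac{\epsilon\sigma^2\,\E[Z^T\Sigma Z]}{4N\vartheta\log k}.
\end{equation}
The last iterate is thus consistent at a constant stepsize and batch size. The communication rate vanishes along with the error.

\begin{thm}[Communication guarantee]\label{thm:comm}
For large $\lambda$,
\[
c\lambda^{-1}e^{-N\lambda/\sigma^2}\le\lim_{k\to\infty}\E\alpha_k\le e^{-N\lambda/(8\sigma^2)}.
\]
\end{thm}

\begin{proof}
The limit is $\int q_L\,d\pi$. The lower bound follows from Lemma~\ref{lem:depart} and $\pi(B_1)\ge1/2$. A transmitted step has $|u|\ge L/\sqrt2>2L/3$, so it starts or ends outside $B_{L/3}$. By stationarity and \eqref{eq:tail}, its probability is at most $L^Ce^{-\psi(L/3)/2}=L^Ce^{-L^2/14}\le e^{-L^2/16}$.
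\end{proof}

\begin{example}
For $n=1$, $M(Z)$ is proportional to $\cosh Z$. The limit is the hyperbolic secant law, whose variance is $\pi^2/4$. Hence $\mathcal E(\lambda)\sim\pi^2\epsilon\sigma^4\Sigma/(16N^2\lambda)$.
\end{example}

\begin{example}[Features of constant norm]\label{ex:norm}
Long silences near the optimum do not by themselves explain Theorem~\ref{thm:main}. Let $N=1$, keep the Gaussian noise, and suppose instead that $t=\epsilon|x|^2\in(0,2)$ is constant. Put $v=\sqrt\epsilon x$ and let $z\sim\mathcal N(0,I/(2-t))$.

Given $v$, the residual $r=\eta-v^Tz$ has variance $2/(2-t)$ and covariance $-v/(2-t)$ with $z$. It is therefore independent of $z+vr/2$. Reversing the sign of $r$ while fixing $z+vr/2$ preserves the joint law and sends $z$ to $z+vr$. So given $(x,|r|)$, the error has the same law whether or not the update is applied.

Consequently $\mathcal N(w^*,\frac{\epsilon\sigma^2}{2-t}I)$ is stationary for every scheduler that depends only on $(x,|r|)$, including \eqref{eq:single} with any $\lambda$. By the same argument, the product of these laws is stationary for \eqref{eq:greedy} with any $m$. What fails here is Lemma~\ref{lem:return}, whose two updates use different values of $t$.
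\end{example}

\subsection{Scheduling multiple tasks}

Under \eqref{eq:greedy}, each task faces a threshold set by its competitors. This threshold grows with $m$, but it is random and depends on the whole history.

\begin{thm}[Many tasks]\label{thm:multi}
For every $\epsilon>0$, large $m$, and any initial weights, the greedy rule \eqref{eq:greedy} satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{k<T}\frac1m\sum_{j=1}^m\E\big[J^j(w_k^j)-J^j(w^{*j})\big]\le C\,\frac{(\log\log m)^4}{\log m}.
\]
\end{thm}

The proof needs two more lemmas. The first estimates the transmission probability away from the optimum. Define
\[
I_L(d)=\min_{0<t<2}\Big(\frac L{\sqrt{t(2-t)}}-\sqrt t\,d\Big).
\]
Then $L-\sqrt2d\le I_L(d)\le L$ and $I_{L+D}(d)\ge I_L(d)+D$. Since $t^2(2-t)\le32/27<16/9$, we also have $I_L(3L/4)\ge cL$.

\begin{lem}\label{lem:q}
For large $L$ and any $z$, with $I=\max(I_L(|z|),0)$,
\[
(L+|z|)^{-C}e^{-I^2/2}\le q_L(z)\le L^Ce^{-I^2/2}.
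\]
\end{lem}

\begin{proof}
Write $z=d\omega$ with $|\omega|=1$. By \eqref{eq:gain}, a transmission has $\rho\ge L/\sqrt{t(2-t)}$ with $t=|v|^2$. Then $|\eta|\ge\rho+v^Tz\ge I_L(d)$, which gives the upper bound.

For the lower bound, take a minimizer $t_0$, which lies in $[1,2)$. Integrate \eqref{eq:lower} over the steps $u$ within distance $1/(L+d)$ of $-(\sqrt{t_0}I+t_0d+1/(L+d))\omega$. These steps have $\tau\ge t_0$ and $b(t_0)=I+O(1/L)$.
\end{proof}

Put $\ell=\log m$, $d_k=\max_j|z_k^j|$, and $B_*=B_{\ell^{-3}}$. Let
\[
F_k(L)=\prod_j\big(1-q_L(z_k^j)\big)
\]
be the conditional probability that all gains at iteration $k$ are below $L^2$. Every factor is at least $p_0$. The next lemma shows that competitors cannot block the return path of Lemma~\ref{lem:return} for long.

\begin{lem}[Return under competition]\label{lem:compete}
For large $m$ there is an integer $K\le\ell^C$ with the following property. Let $R_k$ be the probability, given the past at time $k$, that an update lands in $B_*$ during iterations $k,\dots,k+K$. If $d_k\le\ell^5$ and $\sqrt\ell\le L\le\ell^3$, there is a set $\mathcal H$ of at most $\sqrt m$ tasks, all outside $B_1$, such that
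\[
F_k(L)\sum_{j\notin\mathcal H}e^{-L^2/2+L\min(|z_k^j|,1)}\le\ell^CR_k+e^{-\ell^5}.
\]
\end{lem}

\begin{proof}
If $F_k(L)<e^{-\ell^6}$, take $\mathcal H=\emptyset$. Otherwise $\sum_jq_L(z_k^j)\le\ell^6$, and we take $\mathcal H=\{j:I_L(|z_k^j|)<0\}$. Lemma~\ref{lem:q} gives $|\mathcal H|\le\ell^C$ and, for $0\le D\le L$,
\begin{equation}\label{eq:cold}
\sum_{j\notin\mathcal H}q_{L+D}(z_k^j)\le\ell^Ce^{-D^2/2}.
\end{equation}

\emph{Step 1: the tasks in $\mathcal H$ soon release the channel.} Call an iteration \emph{regular} if it is won by a task in $\mathcal H$ that has $G\ge L^2$ and $\xi\le\sqrt L$. Let $W=\sum_{j\in\mathcal H}|z^j|^2$, let $\bar d$ be the largest current error in $\mathcal H$, and let $A$ be the event that the task attaining it has $G\ge\bar d^2$. By Lemma~\ref{lem:drift}(a), the next value $W'$ satisfies
\[
(W'+L^2/4)\one\{\text{regular}\}\le W+2\sqrt L(1+\bar d)-\bar d^2\one_A/4 .
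\]
By Lemma~\ref{lem:drift}(b), the right side has conditional mean at most $W+CL$. Let $P_i$ be the probability that the first $i$ iterations from time $k$ are all regular. Telescoping gives $(L^2/4-CL)\sum_{i\ge1}P_i\le W_k+CL\le\ell^C$. We can therefore fix $K\le\ell^C$ with $P_K\le1/10$.

Next fix $D=C\sqrt{\log\ell}$ so that \eqref{eq:cold} is at most $1/(10K)$. Let $k'\ge k$ be the first time at which $F_{k'}(L+D)\ge1/(10K)$. Consider an iteration before $k'$ whose predecessors since time $k$ were all regular. It can be irregular only if all gains are below $(L+D)^2$, or a task outside $\mathcal H$ reaches that gain, or a task in $\mathcal H$ has $\xi>\sqrt L$. Each of these events has conditional probability at most $1/(10K)$. So with probability at least $6/10$, we have $k'<k+K$ and iterations $k,\dots,k'-1$ are all regular. We work on this event, which is determined at time $k'$.

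\emph{Step 2: $F_{k'}(L)\ge\ell^{-C}F_k(L)$.} Only tasks in $\mathcal H$ have moved. A task that started in $B_L$ and moved is now in $B_{3L/4}$, by Lemma~\ref{lem:drift}(a). There $q_L\le e^{-cL^2}$, so the factors of all such tasks have product at least $1/2$. A task that started outside $B_L$ had $q_L\ge p_0$. Its factor can have decreased only if it now has $q_L>p_0$.

To count the latter tasks we use the Carbery--Wright inequality~\cite{cw}: a nonzero polynomial $\phi$ of degree at most $6$ in a Gaussian vector satisfies $\Pb(|\phi|\le s\|\phi\|_2)\le Cs^{1/6}$. It applies to $\phi=G-L^2$, for which $\|\phi\|_2\ge\sqrt{p_0}L^2$. Hence $q_L-q_{L+D}\le C(D/L)^{1/6}\le p_0/2$ at every point. The tasks in question thus have $q_{L+D}\ge p_0/2$, and by the definition of $k'$ there are at most $(2/p_0)\log(10K)$ of them. Each factor is at least $p_0$, which proves the claim.

\emph{Step 3: the return.} Take $j\notin\mathcal H$. Require it to make the two updates of Lemma~\ref{lem:return} at iterations $k'$ and $k'+1$, landing in $B_*$. Require also that all other gains are below $L^2$ at the first iteration and below $(L+D)^2$ at the second. The other tasks then do not move, so this event has conditional probability at least
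\[
F_{k'}(L)\,F_{k'}(L+D)\,\ell^{-C}e^{-L^2/2+L\min(|z_k^j|,1)}.
\]
The events for different $j$ are disjoint, and summing them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Step 1: a rough bound on all errors.} Take $p=\ell^6$ and consider the conditional mean increment of $\sum_jV_p(|z^j_k|)$. Condition on the competitors of each task and apply Lemma~\ref{lem:drift}(c). The updates with nonnegative gain contribute at most $Cm-c\,\E[V_p(|z_k^{j^*}|)\one\{G^{j^*}\ge0\}]$.

If $d_k\ge C\ell$, then with probability at least $p_0/2$ the winner has $G\ge d_k^2$ and $\xi\le d_k/20$. By Lemma~\ref{lem:drift}(a) this forces $|z^{j^*}_k|\ge d_k/2$. If $d_k<C\ell$, then $V_p(d_k)\le m^C$. In both cases the contribution is at most $m^C-cV_p(d_k/2)$.

A task with negative gain wins only if all its competitors have negative gain. Since $|z+u|\le(1+\|X\|^2)|z|+\xi$, these updates contribute at most $m(1-p_0)^{m-1}(Cp)^pV_p(d_k)=o(1)V_p(d_k/2)$. Summing over time gives
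\begin{equation}\label{eq:rough}
\limsup_{T\to\infty}\frac1T\sum_{k<T}\E V_p(d_k/2)\le m^C .
\end{equation}

Fix a time $T$ and look back over the window of the preceding $\lceil e^{3\ell^4}\rceil$ iterations. We may assume that $d_k\le\ell^5$ throughout the window and at time $T$, and that $d_k\le\ell^2$ for at least half of the window. Indeed, by \eqref{eq:rough} and Markov's inequality, the probability of failure has long-run average over $T$ at most $e^{-c\ell^2}$. The long-run average of $\E d_T^4$ is at most $m^C$. By Cauchy--Schwarz, events this rare add at most $1/\ell$ to the average loss.

\emph{Step 2: counting updates.} Let $\mathcal L$ be a grid in $[\sqrt\ell,\ell^3]$ with $O(\ell^6)$ points and spacing at most $\ell^{-3}$, containing both endpoints and $2\ell^2$. For $0\le a\le1$ put
\[
h_k(a)=\max_{L\in\mathcal L}F_k(L)e^{-L^2/2+aL}\le1,\qquad U_k(a)=\#\{j:|z_k^j|>a\}.
\]
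Let $Q=\ell^{C_1}$, where $C_1$ will be chosen last. The exponents in the factors $\ell^C$ below do not depend on $C_1$. Fix $i_0\ge6$ such that $i^n-(i-2)^n\le(i-4)^n/10$ for all $i\ge i_0$. Define the radii
\[
a_i=i\,\frac{\log Q}{\sqrt\ell},\qquad 0\le i\le i_1:=i_0+2\lceil\log_2Q\rceil .
\]
Then $a_{i_1}=O((\log\ell)^2/\sqrt\ell)$ and
\begin{equation}\label{eq:scale}
h_k(a_{i+1})\ge Q\,h_k(a_i).
\end{equation}

For a time interval in the window, let $\In(A)$ and $\Out(A)$ count the updates that end and start in $A$, respectively. We claim that, outside an event of probability at most $e^{-\ell^2}$, the following hold for all such intervals and all $i\le i_1$, with $i\ge i_0$ in the last line:
\begin{align}
\Out(B_{a_i})&\le\ell^C\Big(m\sum_kh_k(a_i)+\sqrt m\Big),\label{eq:c1}\\
\Out(B_1)+\sum_kh_k(a_i)\big(U_k(a_i)-\sqrt m\big)_+&\le\ell^C\big(\In(B_*)+\sqrt m\big),\label{eq:c2}\\
\In(B_{a_i}\setminus B_{a_{i-2}})&\le\frac{\In(B_{a_{i-4}})}2+\frac{\In(B_1)}Q+\ell^C\Big(m\sum_kh_k(0)+\sqrt m\Big).\label{eq:c3}
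\end{align}

We first bound the conditional means at an iteration with $d_k\le\ell^5$. For a given task, let $\Theta^2$ be the positive part of the largest competing gain. It is conditionally independent of that task's batch, and $\Pb(\Theta<L)\le F_k(L)/p_0$. Lemma~\ref{lem:q} gives $F_k(\sqrt\ell)\le\exp(-\sqrt m\,\ell^{-C})$. Split the values of $\Theta$ along the grid and use Lemma~\ref{lem:depart}. A task at $z\in B_1$ then wins with probability at most
\[
C\sum_{L\in\mathcal L}F_k(L)e^{-L^2/2+|z|L}+e^{-\ell^5}.
\]
So the increment of $\Out(B_{a_i})$ has mean at most $\ell^Cmh_k(a_i)+me^{-\ell^5}$. By Lemma~\ref{lem:compete}, the increment of the left side of \eqref{eq:c2} has mean at most $\ell^CR_k+2me^{-\ell^5}$.

For \eqref{eq:c3}, put $A=B_{a_i}\setminus B_{a_{i-2}}$. If $|\beta|\le8\log Q$, then $e^{\beta^T\zeta}=1+o(1)$ on $B_{a_i}$, so its integral over $A$ is at most $1/9$ of its integral over $B_{a_{i-4}}$. If $|\beta|>8\log Q$, its integral over $A$ is at most $Ce^{|\beta|/4}$ and its integral over $B_1$ is at least $ce^{|\beta|/2}$, so their ratio is at most $CQ^{-2}$. By Lemma~\ref{lem:arrive}, for all $z$ and all $L\ge\sqrt\ell$,
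\[
\int_A\kappa_L(z,\cdot)\le\frac18\int_{B_{a_{i-4}}}\kappa_L(z,\cdot)+\frac1{4Q}\int_{B_1}\kappa_L(z,\cdot)+e^{-L^2}.
\]
Set $L=\Theta$, average, and sum over the tasks. The same splitting along the grid bounds the total error, including the event $\Theta<\sqrt\ell$, by $\ell^Cmh_k(0)+me^{-\ell^5}$. The terms $me^{-\ell^5}$ sum to less than $1$ over the window.

It remains to pass from means to counts. For adapted indicators $Y_k$ with conditional means $p_k$, both $\exp\sum(Y_k-2p_k)$ and $\exp\sum(p_k/2-Y_k)$ are supermartingales. On a fixed interval we therefore have
\[
\sum Y_k\le2\sum p_k+\sqrt m,\qquad \sum p_k\le2\sum Y_k+2\sqrt m,
\]
except with probability $2e^{-\sqrt m}$. Apply this to each count. Apply it also to the events defining $R_k$, separately in each residue class modulo $K+1$, to obtain $\sum R_k\le\ell^C(\In(B_*)+\sqrt m)$. A union bound over the $e^{O(\ell^4)}$ choices of interval, index and residue proves the claim.

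\emph{Step 3: few tasks are outside $B_{a_{i_1}}$ at time $T$.} This step is deterministic. Write $\mu$ for any quantity bounded by $\ell^Cm/Q$. On any interval starting at time $k$, conservation of tasks gives
\begin{equation}\label{eq:conserve}
\In(B_a)\le\Out(B_a)+U_k(a).
\end{equation}

When $d_k\le\ell^2$, Lemma~\ref{lem:q} gives $F_k(2\ell^2)\ge1/2$, so $h_k(0)\ge e^{-2\ell^4}/2$. The window therefore contains a latest time $s_i$ with $\sum_{s_i\le k<T}h_k(a_i)\ge1$, and this sum is at most $2$. For $3\le i\le i_1$, \eqref{eq:scale} gives
\[
\sum_{s_{i-1}\le k<T}h_k(a_{i-2})\le2/Q,\qquad \sum_{s_{i-1}\le k<s_i}h_k(a_i)\ge Q-2 .
\]
On $[s_{i-1},T)$, \eqref{eq:c1} now yields $\Out(B_{a_{i-2}})\le\mu$. By \eqref{eq:conserve}, $\In(B_*)\le\In(B_{a_{i-2}})\le2m$ if $C_1$ is large. Then \eqref{eq:c2} and \eqref{eq:conserve} give $\In(B_1)\le\ell^Cm$ on this interval. Moreover, \eqref{eq:c2} provides a time
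\[
t_i\in[s_{i-1},s_i)\qquad\text{with}\qquad U_{t_i}(a_i)\le\mu .
\]

Let $A_i$ be the number of updates landing in $B_{a_{i-2}}$ during $[t_i,T)$. By \eqref{eq:conserve}, $A_i\le U_{t_i}(a_{i-2})+\mu$. Let $i\ge i_0$, and consider a task outside $B_{a_{i-2}}$ at time $t_i$. Either it is outside $B_{a_i}$, or it has not moved since $t_{i-2}$, or it has landed in $B_{a_i}\setminus B_{a_{i-2}}$ since $t_{i-2}$. The first two cases cover at most $U_{t_i}(a_i)+U_{t_{i-2}}(a_{i-2})\le\mu$ tasks. The third is bounded by \eqref{eq:c3} on $[t_{i-2},T)$. Hence
\[
A_i\le\tfrac12A_{i-2}+\mu .
\]
Since $A_{i_0}\le2m$, the choice of $i_1$ gives $A_{i_1}\le\mu$.

A task outside $B_{a_{i_1}}$ at time $T$ was either outside it at time $t_{i_1}$, or has since made an update starting in $B_1$. So by \eqref{eq:c2},
\[
U_T(a_{i_1})\le U_{t_{i_1}}(a_{i_1})+\ell^C(A_{i_1}+\sqrt m)\le\ell^Cm/Q .
\]
Choosing $C_1$ large enough, we conclude that
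\[
\frac1m\sum_j|z_T^j|^2\le a_{i_1}^2+\frac{\ell^{10}\,U_T(a_{i_1})}m\le C\,\frac{(\log\ell)^4}\ell .
\]
Averaging over $T$ and adding the exceptional events, bounded as in Step 1, proves the theorem.
\end{proof}

For large $m$, tasks that share one channel greedily thus end up more accurate on average than tasks that each own a channel and always transmit, since the latter are subject to \eqref{eq:floor}.

\subsection{Other approaches in the literature}

The closest guarantees are those of~\cite{g1,g2,g3}. They concern the exact gain, and their bounds increase with $\lambda$. For that rule the increase cannot be avoided uniformly in $w_0$, because weights whose excess loss is below $\lambda$ are never updated. The estimated gain keeps moving such weights, and Theorem~\ref{thm:main} shows that in the long run this is an advantage.

Other analyses of skipped updates address different regimes. The constant-stepsize bound for censored least mean squares in \cite[Proposition 2]{censor} retains a positive floor at large thresholds. The scheme of~\cite{csgd} converges by shrinking its threshold and enlarging its batches. Set-membership filters also skip small residuals and can attain low steady-state error~\cite{sm}, but they shorten the steps that they take. Limits of stationary laws are usually studied as the stepsize tends to zero~\cite{cmm}, whereas here it is fixed. Robustness to the stepsize is known for proximal updates~\cite{ad} and for line searches on the current batch~\cite{sls}, both of which modify the step.

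Two ideas in the proofs have precedents. The identity behind Lemma~\ref{lem:drift}(a) is a variant of the energy relations used in adaptive filtering, for example in~\cite{sm}. The picture behind \eqref{eq:stationary}, a nearly uniform inflow divided by a small departure rate, is familiar from subrecoil laser cooling~\cite{cool}. In the present setting both the concentration of the stationary law and the uniformity of the inflow have to be derived from the update rule.

\section{Concluding remarks}

For Gaussian linear regression, scheduling by the estimated gain stabilizes stochastic gradient descent at every stepsize. As access to the channel becomes more selective, through a threshold or through competition, the noise floor disappears.

The price is time. The rate in \eqref{eq:horizon} is far slower than the rate $1/k$ of iterate averaging~\cite{pj}, so the results describe the scheduler and do not recommend it as an estimator. They are also asymptotic. The return path uses batches whose empirical Hessian has an eigenvalue of order $1/\epsilon$. Such batches are rare for small $\epsilon$, and the constants deteriorate accordingly. We make no claim about moderate thresholds or the short horizons simulated in~\cite{g1}.

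Theorem~\ref{thm:multi} is only an upper bound, and it remains open whether the exact order is $1/\log m$. Tasks with different noise levels, and non-Gaussian noise, are also left open.

\end{document}
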